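\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\expto}{\rightsquigarrow}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\Cor}{\operatorname{Cor}}
\newcommand{\Unif}{\operatorname{Unif}}

\title{Inverting the Information Processing Equality:\\
When Noise Can Be Undone by a Change of Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

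\begin{abstract}
The information processing equality converts noise into a change of the class of functions that measures information. Loss correction runs this conversion backwards. We determine how much is lost by learning from noisy data in this way. If the model is convex and approximately symmetric, as it is under a bound on densities, then for every channel and every bounded function class some corrected loss estimates all the risks at the minimax rate, up to one logarithm of the sample size. For classification, minimising such a loss attains the minimax excess risk up to the same factor. For arbitrary convex models and channels of bounded capacity, correction at most squares the sample complexity of estimating the risks. Both the logarithm and the square are necessary for estimation. With neither assumption the method can fail completely. We exhibit a class of VC dimension one that is learnable through a known channel at a nearly parametric rate, yet is not learned by empirical risk minimisation with any surrogate loss or regulariser.
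\end{abstract}

\section{Introduction}

\begin{flushright}
\begin{minipage}{0.55\textwidth}
\footnotesize\raggedleft
\textit{Far better an approximate answer to the right question, which is often vague, than an exact answer to the wrong question\ldots} ---~John \citet{tukey}.
\end{minipage}
\end{flushright}

Noise changes the loss. Can a change of loss undo the noise?

\citet{wc} measure the information in a distribution $P$ by $\I_\F(P)=\sup_{f\in\F}Pf$, where the class $\F$ encodes a loss together with a hypothesis class. For a noisy channel $S$ and a class $\G$ of functions of its output, they prove the processing equality
\begin{equation}\label{eq:ipe}
\I_\G(PS)=\I_{S\G}(P).
\end{equation}
A learner faces the inverse problem. It is given $\F$, and its data come from $PS$. Equation \eqref{eq:ipe} suggests a method: find $\G$ with $S\G$ close to $\F$, and then treat the data as if they were clean. But the learner could use any function of the sample, and the equality does not say whether this one is a good choice.

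We compare the method with the best possible procedure, for arbitrary channels. Suppose that some procedure estimates all the risks $Pf$, $f\in\F$, to within $\varepsilon$ from $m$ noisy observations, whenever $P$ lies in a convex model $\cP$. There are three regimes.
\begin{enumerate}
\item If $\cP$ is \emph{balanced}, that is, symmetric up to a constant dilation, a corrected loss achieves error $O(\varepsilon\log m)$ from $O(m)$ observations. The constants do not depend on the channel, the class or the dimension. For classification the same comparison holds between excess risks (Theorem~\ref{thm:main}). The trade-off we obtain between estimation error and sample size is sharp (Proposition~\ref{prop:log}).
\item If $\cP$ is arbitrary and the channel has bounded capacity, a corrected loss achieves error $O(\varepsilon)$ from $O(m^2)$ observations. It may need that many (Theorems~\ref{thm:cap} and~\ref{thm:square}).
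\item In general no sample size suffices, even if the surrogate loss is allowed to have no relation to the original one (Theorem~\ref{thm:noerm}).
\end{enumerate}

The remainder of this section describes loss correction and what was known about its optimality. Notation is fixed in \S\ref{sec:background}, and \S\ref{sec:bridge} connects corrections with convex measures of information. Balanced models are treated in \S\ref{sec:balanced} and arbitrary ones in \S\ref{sec:arbitrary}, followed by conclusions in \S\ref{sec:conclusion}. Appendix~\ref{app:log} shows that the logarithm is necessary, and Appendix~\ref{app:precursors} records the precursors of our arguments.

\subsection{Loss Correction}

The method of unbiased estimators solves $Sg_f=f$ for each $f\in\F$ and uses $g_f$ in place of $f$. It was developed for label noise \citep{natarajan,patrini} and extended to all left-invertible channels by \citet{vrw15,vrw18}. \citet{iacovissi} study the forms that correction takes under more general corruptions. When the attributes are noisy, exact inversion is usually ill-posed, and one accepts some bias in return for a smaller variance. \citet{loustau} does so with deconvolution kernels and obtains minimax rates for particular smoothness classes.

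We allow any $g_f$ whose empirical mean estimates $Pf$. It may be biased, it may depend on the sample size, and the map $f\mapsto g_f$ need not be linear.

\subsection{Beyond a Single Function}

When $\F$ has one element, the question is whether affine estimators of a linear functional are nearly minimax over a convex model. They are \citep{donoho,jn09,pw}. A union bound extends this conclusion to a finite class at the price of a factor $\log|\F|$ in sample size. For a rich class that factor is comparable to $m$ itself, so the rate is lost. The polyhedral estimates of \citet{jn20} are built from many linear statistics at once, and were shown there to be nearly minimax for special geometries.

For general channels, \citet{vrw15} obtain upper bounds by correction and lower bounds by data processing. The two do not match, and those authors leave open which technique is responsible. Theorem~\ref{thm:main} shows that in balanced models the principle of correction is not at fault, once bias is permitted. The results of \S\ref{sec:arbitrary} show that in distribution-free problems it can be.

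\section{Technical Background and Notation}\label{sec:background}

We write $[n]=\{1,\dots,n\}$ and $\mu f=\int f\,d\mu$. Logarithms are natural unless a base is shown. Unless they are given another meaning, $c$ and $C$ are positive absolute constants.

A \emph{channel} $S\colon X\expto\Omega$ is a Markov kernel between measurable spaces. It acts on measures by $\mu\mapsto\mu S$ and on functions by $g\mapsto Sg$, and $(\mu S)g=\mu(Sg)$. A \emph{problem} consists of
\begin{itemize}
\item a known channel $S$;
\item a nonempty convex set $\cP$ of probability measures on $X$, called the \emph{model};
\item a nonempty, countable, uniformly bounded class $\F$ of measurable functions $X\to\R$.
\end{itemize}
Countability serves only to avoid questions of measurability. The problem is \emph{distribution-free} if $\cP$ contains all probability measures on $X$. For a finite signed measure $\mu$ put
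\[
\I_\F(\mu)=\sup_{f\in\F}\mu f,\qquad \|\mu\|_\F=\sup_{f\in\F}|\mu f|.
\]
In supervised learning a point of $X$ is an attribute--label pair and $\F=-\ell\circ\mathcal H$, for a loss $\ell$ and a hypothesis class $\mathcal H$. Then $-\I_\F(P)$ is the constrained Bayes risk. The channel may corrupt labels, attributes or both.

Observations are drawn independently from $PS$, and $Q_N$ is the empirical measure of $N$ of them. A \emph{learner} is a Markov kernel $\Omega^N\expto\F$, with output $\hat f$. An \emph{estimator} is a family $(T_f)_{f\in\F}$ of measurable functions $\Omega^N\to\R$. A \emph{correction} is a family $(g_f)_{f\in\F}$ of bounded measurable functions $\Omega\to\R$. Their minimax errors are
\begin{align*}
\Reg(N)&=\inf_{\hat f}\ \sup_{P\in\cP}\ \E\bigl[\I_\F(P)-P\hat f\,\bigr],\\
\Est(N)&=\inf_{T}\ \sup_{P\in\cP}\ \E\sup_{f\in\F}|T_f-Pf|,\\
\Cor(N)&=\inf_{g}\ \sup_{P\in\cP}\ \E\sup_{f\in\F}|Q_Ng_f-Pf|.
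\end{align*}
We call $\I_\F(P)-Pf$ the \emph{excess risk} of $f$. If $\hat f$ maximises $T_f$ to within $\delta$, its excess risk is at most $2\sup_f|T_f-Pf|+\delta$. Hence
\begin{equation}\label{eq:chain}
\tfrac12\Reg(N)\le\Est(N)\le\Cor(N).
\end{equation}
All three quantities are nonincreasing in $N$. For $\Cor$ this holds because $Q_{N+1}$ is the average of its leave-one-out versions.

We use three elementary facts.
\begin{description}
\item[(F1)] Let two distributions have densities $p,p'$ with $1-\int\sqrt{pp'}\le1/(4m)$. Suppose that a procedure based on $m$ observations incurs two nonnegative losses whose sum is always at least $\Delta$. If the first has mean at most $\varepsilon$ under $p$ and the second has mean at most $\varepsilon$ under $p'$, then $\Delta\le8\varepsilon$. Indeed, Le Cam's inequality \citep[Lemma 2.3]{tsybakov} gives
\[
\int\min(p^{\otimes m},p'^{\otimes m})\ge\tfrac12\Bigl(\int\sqrt{pp'}\Bigr)^{2m}\ge\tfrac14.
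\]
\item[(F2)] If $|Y|\le1$ then $\E e^{Y-\E Y}\le e^{\E Y^2}$, because $e^y\le1+y+y^2$ on $[-1,1]$.
\item[(F3)] $\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}$, by H\"older's inequality.
\end{description}

\section{The Bridge between Information and Correction}\label{sec:bridge}

We shall construct corrections indirectly, from measures of the discrepancy between the data and a candidate distribution. A \emph{convex ruler} consists of a bounded measurable map $v\colon\Omega\to\R^n$ and a jointly convex function $\Lambda\colon\R^n\times\cP\to\R$ such that
\begin{equation}\label{eq:ruler}
\|P-P'\|_\F\le\Lambda(y,P)+\Lambda(y,P')\qquad\text{for all }y\in\R^n\text{ and }P,P'\in\cP.
\end{equation}

\begin{lemma}\label{lem:bridge}
Suppose $(v,\Lambda)$ is a convex ruler. Then there is a correction such that $\sup_f|Qg_f-Pf|\le\Lambda(Qv,P)$ for all $P\in\cP$ and all probability measures $Q$ on $\Omega$. In particular,
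\[
\Cor(N)\le\sup_{P\in\cP}\E\,\Lambda(Q_Nv,P).
\]
\end{lemma}

\begin{proof}
Fix $f$ and put
\[
L(y)=\sup_{P\in\cP}\bigl(Pf-\Lambda(y,P)\bigr),\qquad
U(y)=\inf_{P\in\cP}\bigl(Pf+\Lambda(y,P)\bigr).
\]
By \eqref{eq:ruler} we have $L\le U$, so both are finite. Joint convexity makes $L$ concave and $U$ convex. Separating the hypograph of $L$ from the epigraph of $U$ gives an affine function $\varphi_f$ with $L\le\varphi_f\le U$. This says that $|\varphi_f(y)-Pf|\le\Lambda(y,P)$ for all $y$ and $P$. Take $g_f=\varphi_f\circ v$, so that $Qg_f=\varphi_f(Qv)$.
\end{proof}

\begin{remark}\label{rem:information}
Let $\Omega$ and $\F$ be finite, and let $v$ list the indicators of the points of $\Omega$, so that $Qv=Q$. Every correction gives a convex ruler $\Lambda(Q,P)=\max_f|Qg_f-Pf|$. Thus $\Cor(N)$ \emph{equals} the infimum of $\sup_P\E\Lambda(Q_N,P)$ over convex rulers.

Every information of the binary experiment $(Q,PS)$ in the sense of \citet{wc} is a supremum of linear functions, and so is jointly convex. This includes $\phi$-divergences, integral probability metrics and kernel distances. Inequality \eqref{eq:ruler} is the usual step in analysing a minimum distance estimator. Our lower bounds on $\Cor$ therefore limit what that analysis can deliver with any of these measures.
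\end{remark}

The obstruction to correction is a sampling fluctuation that looks, on average, like a real change in $P$.

\begin{lemma}\label{lem:obstruction}
Draw $N$ observations from $PS$, where $P\in\cP$. Let $\hat f$ be a possibly randomised function of them that takes finitely many values in $\F$. Suppose there are $\alpha,\Delta>0$ and, for each value $f$, distributions $P_f^\pm\in\cP$ such that
\[
\E[Q_N\mid\hat f=f]-PS=\alpha\,(P_f^+-P_f^-)S
\qquad\text{and}\qquad
(P_f^+-P_f^-)f\ge\Delta.
\]
Then $\Cor(N)\ge\alpha\Delta/(2+2\alpha)$.
\end{lemma}

\begin{proof}
Let a correction have worst-case error $e$. By Jensen's inequality, $|P'Sg_f-P'f|\le e$ for all $P'\in\cP$ and $f\in\F$. Consequently
\[
2e\ \ge\ \E\,(Q_N-PS)g_{\hat f}\ =\ \alpha\,\E\,(P^+_{\hat f}-P^-_{\hat f})Sg_{\hat f}\ \ge\ \alpha(\Delta-2e).\qedhere
\]
\end{proof}

\section{Balanced Models --- Correction is Optimal}\label{sec:balanced}

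\subsection{Balanced Models}

For $\kappa\ge1$, the model $\cP$ is \emph{$\kappa$-balanced} about $P_0\in\cP$ if
\[
P_0-(P-P_0)/\kappa\in\cP\qquad\text{for every }P\in\cP.
\]
The centre $P_0$ is \emph{uninformative} if $P_0f$ is the same for all $f\in\F$. Neither condition involves the channel.

\begin{example}\label{ex:balanced}
Let $X=A\times[n]$ with $n\ge2$, and let $\omega$ be a distribution on the attribute space $A$. Put $P_0=\omega\times\Unif[n]$. The following are immediate from the definition.
\begin{enumerate}
\item The distributions with attribute marginal $\omega$ form an $(n-1)$-balanced model.
\item For $b\ge2$, the distributions whose attribute marginal is at most $b\omega$ form a $bn$-balanced model.
\item Balance is preserved by intersection with any convex set symmetric about $P_0$, such as a H\"older or Besov ball centred there.
\end{enumerate}
For the $0$--$1$ loss, $P_0$ is uninformative whatever the hypothesis class.
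\end{example}

\subsection{The Inverse Processing Theorem}

\begin{theorem}\label{thm:main}
Suppose $\cP$ is $\kappa$-balanced about $P_0$, and let $S$ and $\F$ be arbitrary. Let $m\ge1$, $k\ge2$, $t=\lceil\log_k(4m)\rceil$ and $N\ge64\kappa km$.
\begin{enumerate}
\item[(a)] $\Cor(N)\le10\kappa(t+4)\Est(m)$.
\item[(b)] Suppose $P_0$ is uninformative, and let $\varepsilon>\Reg(m)$. There is a family $(g_f)$ such that, for every $\delta\ge0$, any learner that maximises $Q_Ng_f$ to within $\delta$ satisfies
\[
\sup_{P\in\cP}\E\bigl[\I_\F(P)-P\hat f\,\bigr]\le10\kappa(t+4)\,\varepsilon+\delta.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
With $k=2$, a minimax rate $N^{-a}$ is attained by a corrected loss up to a factor $\log N$. With $k=m\ge4$ we have $t=2$, so a logarithmic rate $(\log N)^{-a}$, typical of severely ill-posed problems, is attained up to a constant.
\end{remark}

\begin{remark}
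The theorem gives a variational formula for the difficulty of a noisy problem. By the triangle inequality and Jensen's inequality, the quantity
\[
\inf_g\ \Bigl\{\ \sup_{P,f}|P(Sg_f-f)|\ +\ \sup_P\E\sup_f|(Q_N-PS)g_f|\ \Bigr\}
\]
lies between $\Cor(N)$ and $3\Cor(N)$. With $\G=\{g_f\}$, the first term is the distance from $\F$ to the processed class $S\G$ of \eqref{eq:ipe}. The second is the ordinary uniform deviation of $\G$. Up to the stated factors, the best trade-off between these two terms is also a lower bound for every estimator.
\end{remark}

Both parts of the theorem follow from the next result.

\begin{proposition}\label{prop:core}
In the setting of Theorem~\ref{thm:main}, suppose that $0\in\F$ and that $P_0f=0$ for all $f\in\F$. Then for every $\varepsilon>\Reg(m)$ there is a correction whose error at sample size $N$ is at most $(2\kappa+3)(t+4)\,\varepsilon$.
\end{proposition}

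\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), let $\F'=\{0\}\cup\{f-P_0f:f\in\F\}$. An estimator for $\F$ gives one for $\F'$ with no larger error. By \eqref{eq:chain}, the minimax excess risk of $\F'$ is at most $2\Est(m)$. Apply Proposition~\ref{prop:core} to $\F'$, add $P_0f$ to the function that corrects $f-P_0f$, and use $2(2\kappa+3)\le10\kappa$.

For (b), fix $f_0\in\F$ and apply the proposition to $\F-f_0$, which has the same excess risks as $\F$. The observation preceding \eqref{eq:chain} gives the claim.
\end{proof}

\subsection{From a Learner to a Ruler}

We run the given learner on data from the centre of the model, and attach a linear test to each hypothesis that it might return. A perturbation of the centre that matters to $\F$ must trigger a certain fraction of these tests. Smaller perturbations trigger them more weakly, but trigger a larger fraction. These two effects compensate, so at every scale the perturbation stands out from the sampling noise. This removes the union bound over $\F$.

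\begin{proof}[Proof of Proposition~\ref{prop:core}]
Fix a learner that uses $m$ observations and has expected excess risk at most $\varepsilon$ on $\cP$. Put
\[
\nu=P_0S,\qquad K=\{\mu:\ P_0+\mu\in\cP\text{ and }P_0-\mu\in\cP\}.
\]
The set $K$ is convex and symmetric, and it contains $(P-P_0)/\kappa$ for all $P\in\cP$. For $\mu\in K$ the measures $\nu\pm\mu S$ are nonnegative. Thus $\mu S$ has a density $u_\mu$ with respect to $\nu$, with $|u_\mu|\le1$ and $\nu u_\mu=0$. It follows that $PS\le2\kappa\nu$ for all $P\in\cP$. Write
\[
r(\mu)=\nu u_\mu^2\le1.
\]
The excess risk of $f$ at $P_0+\mu$ is $\I_\F(\mu)-\mu f$.

\medskip\noindent\emph{Step 1: the learner at the centre.}
Let $\pi$ be the law of the learner's output when the data come from $\nu$. For $\mu\in K$ let
\[
O_\mu=\{f\in\F:\ \mu f\ge\I_\F(\mu)-2\varepsilon\}.
\]
When the data come from $(P_0+\mu)S$, the output lies in $O_\mu$ with probability at least $1/2$, by Markov's inequality. The likelihood ratio of these data has second moment $(1+r(\mu))^m$ under $\nu^{\otimes m}$. The Cauchy--Schwarz inequality therefore gives $\pi(O_\mu)\ge\frac14e^{-mr(\mu)}$. Choose a finite $\F_0\subseteq\F$ with $\pi(\F\setminus\F_0)\le e^{-m}/8$. Then
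\begin{equation}\label{eq:fraction}
\pi(O_\mu\cap\F_0)\ge\tfrac18e^{-mr(\mu)}\qquad\text{for all }\mu\in K.
\end{equation}

\medskip\noindent\emph{Step 2: tests at each scale.}
Set
\[
r_j=\frac{k^j}{4m},\qquad A_j=(8+2j)\varepsilon,\qquad\lambda=16km,\qquad a_j=2k^j,
\]
so that $\lambda r_{j-1}=2a_j$. For $y\in\R^{\F_0}$ define
\[
\Psi(y)=\sum_{f\in\F_0}\pi(f)\cosh(\lambda y_f),\qquad B_j=\{y:\Psi(y)\le e^{a_j}\}.
\]
Each $B_j$ is a closed, convex, symmetric neighbourhood of the origin. For $j\in[t]$ we construct maps $v_j=(v_{j,f})_f\colon\Omega\to[-1,1]^{\F_0}$ with $\nu v_{j,f}^2\le r_{j-1}$. They will be such that the convex symmetric sets
\[
K_0=K,\qquad K_j=\{\mu\in K_{j-1}:\ \mu Sv_j\in B_j\}
\]
satisfy
\begin{equation}\label{eq:induction}
\mu\in K_j\ \text{ and }\ r(\mu)\le r_j\quad\Longrightarrow\quad\I_\F(\mu)\le A_j.
\end{equation}

For $j=0$, consider the pair $(P_0\pm\mu)S$. Their affinity is
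\[
\nu\sqrt{1-u_\mu^2}\ \ge\ 1-r(\mu)\ \ge\ 1-\frac1{4m}.
\]
The two excess risks of any $f$ add up to $\I_\F(\mu)+\I_\F(-\mu)$. This is at least $\I_\F(\mu)$ because $0\in\F$. So (F1) gives $\I_\F(\mu)\le8\varepsilon=A_0$.

Now suppose that \eqref{eq:induction} holds for $j-1$. For $f\in\F_0$ let
\[
D_f=\{u_\mu:\ \mu\in K_{j-1},\ \mu f>A_{j-1}\}\subseteq L^2(\nu).
\]
This set is convex. By the inductive hypothesis, each of its elements has squared norm greater than $r_{j-1}$. If $D_f$ is empty, put $v_{j,f}=0$. Otherwise let $u^*$ be the element of least norm in its closure, in a version with $|u^*|\le1$ everywhere. Then $\nu(uu^*)\ge\|u^*\|^2\ge r_{j-1}$ for all $u\in D_f$. Put $v_{j,f}=r_{j-1}u^*/\|u^*\|^2$. We have $|v_{j,f}|\le1$ and $\nu v_{j,f}^2\le r_{j-1}$, and
\begin{equation}\label{eq:trigger}
\mu Sv_{j,f}\ge r_{j-1}\qquad\text{whenever }\mu\in K_{j-1}\text{ and }\mu f>A_{j-1}.
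\end{equation}

Suppose that $\mu\in K_{j-1}$ has $r(\mu)\le r_j$ and $\I_\F(\mu)>A_j$. Every $f\in O_\mu$ then has $\mu f>A_{j-1}$. By \eqref{eq:fraction} and \eqref{eq:trigger},
\[
\Psi(\mu Sv_j)\ \ge\ \tfrac18e^{-mr_j}\cdot\tfrac12e^{\lambda r_{j-1}}\ =\ \tfrac1{16}e^{7k^j/4}\,e^{a_j}\ >\ e^{a_j},
\]
since $e^{7/2}>16$. Thus $\mu\notin K_j$, which proves \eqref{eq:induction}.

As $r_t\ge1$ and $K_t$ is symmetric, we conclude that
\begin{equation}\label{eq:small}
\|\mu\|_\F\le A_t\qquad\text{for all }\mu\in K_t.
\end{equation}

\medskip\noindent\emph{Step 3: the ruler.}
Let $v=(v_1,\dots,v_t)$, and let $\Gamma$ be the gauge of $B_1\times\dots\times B_t$, which is a seminorm. Given $P,P'\in\cP$, put $s=2\kappa+\Gamma((P-P')Sv)$. Since $(P-P')/(2\kappa)\in K$, the measure $(P-P')/s$ lies in $K_t$. By \eqref{eq:small}, $\|P-P'\|_\F\le A_ts$. The triangle inequality for $\Gamma$ now shows that
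\[
\Lambda(y,P)=A_t\bigl(\kappa+\Gamma(y-PSv)\bigr)
\]
defines a convex ruler.

\medskip\noindent\emph{Step 4: the sampling noise.}
Fix $P\in\cP$ and let $\xi_j=(Q_N-PS)v_j$. Since $N\ge4\kappa\lambda$, we may apply (F2) to $\pm\lambda v_{j,f}/N$. Using $PS\le2\kappa\nu$, we obtain
\[
\E e^{\pm\lambda\xi_{j,f}}\le\exp\Bigl(\frac{2\kappa\lambda^2r_{j-1}}N\Bigr)\le e^{a_j}.
\]
Hence $W_j=e^{-a_j}\Psi(\xi_j)$ has mean at most one.

For $s\ge1$, convexity of $\log\cosh$ gives $\cosh(x/s)\le(\cosh x)^{1/s}$. Since $\pi(\F_0)\le1$, H\"older's inequality then gives $\Psi(y/s)\le\Psi(y)^{1/s}$. Take $s=1+\sum_jW_j/a_j$. We have $\Psi(\xi_j)\le e^{a_j+W_j}\le e^{a_js}$, so $\xi_j/s\in B_j$ for every $j$. Therefore
\[
\E\,\Gamma\bigl((Q_N-PS)v\bigr)\le1+\sum_{j\ge1}\frac1{2k^j}\le\frac32.
\]
Lemma~\ref{lem:bridge} supplies a correction with error at most $A_t(\kappa+3/2)=(2\kappa+3)(t+4)\varepsilon$.
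\end{proof}

The proof loses $2\varepsilon$ at each of $t$ scales. This accumulation cannot be avoided, even for exactly symmetric models.

\begin{proposition}\label{prop:log}
For all integers $k\ge t\ge2$ there are a finite problem with a $1$-balanced model and a sample size $M$ such that $\log_kM\le Ct$, $\Cor(kM)>0$ and
\[
\Cor(kM)\ge\frac t{36}\,\Est(M).
\]
\end{proposition}

The proof is in Appendix~\ref{app:log}.

\section{Arbitrary Models --- The Price of Correction}\label{sec:arbitrary}

In a balanced model, a fixed fraction of any difference $P-P'$ can be moved to the centre. Without balance, a difference may occur only in one part of the model. An estimator can first locate the relevant part and then decide what to measure. A correction has to measure everything at once.

\subsection{Channels of Finite Capacity}

Say that a problem has \emph{capacity at most $H$} if there is a probability measure $\nu$ with $\mathrm{KL}(PS,\nu)\le H$ for all $P\in\cP$. When $\Omega$ is finite this holds with $H=\log|\Omega|$. The following upper bound combines Lemma~\ref{lem:bridge} with tests between convex sets, in the manner of \citet{lecam} and \citet{birge}.

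\begin{theorem}\label{thm:cap}
Suppose a problem has capacity at most $H$. Then
\[
\Cor(N)\le24\Est(m)\qquad\text{whenever }N\ge64m(1+mH).
\]
\end{theorem}

\begin{proof}
Let $\varepsilon>\Est(m)$, and measure distances by $\|\cdot\|_\F$. Consider $M$ points of $\cP$ at pairwise distances greater than $4\varepsilon$. They can be told apart from $m$ observations with error probability at most $1/2$. Fano's inequality gives $\log M\le2(mH+\log2)$. Take a maximal such family. The closed balls $\cP_1,\dots,\cP_M\subseteq\cP$ of radius $4\varepsilon$ about its points are convex and cover $\cP$.

Call a pair $(i,j)$ \emph{far} if the two centres are more than $16\varepsilon$ apart. For such a pair, let $P\in\cP_i$ and $P'\in\cP_j$, and let $p,p'$ be the $\nu$-densities of $PS,P'S$. Since $\|P-P'\|_\F>8\varepsilon$, (F1) gives $1-\nu\sqrt{pp'}>1/(4m)$. For $v=(p-p')/(p+p')$, with $0/0=0$, it follows that
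\begin{equation}\label{eq:pairtest}
(P-P')Sv-\tfrac12(P+P')Sv^2=\tfrac12\,\nu\Bigl[\frac{(p-p')^2}{p+p'}\Bigr]\ge1-\nu\sqrt{pp'}\ge\frac1{4m}.
\end{equation}
The left side is affine in $(P,P')$. As a function of $v$ on the weakly compact set $\{|v|\le1\}\subseteq L^2(\nu)$, it is concave and norm-continuous, and so weakly upper semicontinuous. Under these conditions the maximum over $v$ and the infimum over $(P,P')$ may be exchanged \citep{fan}. Hence one function $v_{ij}\colon\Omega\to[-1,1]$ makes the left side of \eqref{eq:pairtest} at least $1/(4m)$ on all of $\cP_i\times\cP_j$.

Collect these functions into a vector $v$, and put
\[
W(y,P)=\max\Bigl\{0,\ \max_{(i,j)\text{ far}}\bigl(|y_{ij}-PSv_{ij}|-\tfrac12PSv_{ij}^2\bigr)\Bigr\}.
\]
This function is jointly convex, and $W(PSv,P)=0$. Moreover
\begin{equation}\label{eq:W}
\|P-P'\|_\F>24\varepsilon\quad\Longrightarrow\quad W(y,P)+W(y,P')\ge\frac1{4m}\quad\text{for all }y.
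\end{equation}
Suppose $\Delta=\|P-P'\|_\F>24\varepsilon$ and $24\varepsilon/\Delta<s\le1$. Apply \eqref{eq:W} to $P$ and $(1-s)P+sP'$ at the point $(1-s)PSv+sy$. Convexity gives $s\bigl(W(y,P)+W(y,P')\bigr)\ge1/(4m)$. Letting $s$ decrease to $24\varepsilon/\Delta$, we find that
\[
\Delta\le96\varepsilon m\bigl(W(y,P)+W(y,P')\bigr).
\]
So $\Lambda=12\varepsilon+96\varepsilon mW$ defines a convex ruler.

Finally, (F2) applied to $\pm v_{ij}/2$ gives $\E\exp\bigl(\frac N2W(Q_Nv,P)\bigr)\le1+2M^2$. Thus
\[
\E W(Q_Nv,P)\le\frac2N\log(3M^2)\le\frac{8(1+mH)}N\le\frac1{8m},
\]
and Lemma~\ref{lem:bridge} gives $\Cor(N)\le24\varepsilon$.
\end{proof}

\subsection{The Square is Necessary}

The example mixes two familiar kinds of weak supervision: pairwise comparisons and very noisy labels.

\begin{theorem}\label{thm:square}
For every $d\ge1$ there is a finite distribution-free problem of capacity at most $\log2$ such that
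\[
\Est(m)\le C(d/m)^{1/8}\quad\text{for all }m,\qquad\text{and}\qquad\Cor(2d^2)\ge\tfrac15.
\]
\end{theorem}

\begin{proof}
Let $X=\{\pm1\}^d$, and let $\F$ consist of the functions $f_a(x)=\langle a,x\rangle/d$ for $a\in\{\pm1\}^d$. The channel draws $i,j$ independently and uniformly from $[d]$. With probability $1/2$ it outputs the \emph{comparison} $(i,j,x_ix_j)$. Otherwise it outputs the \emph{label} $(i,x_i\zeta)$, where $\zeta$ is an independent sign with mean $d^{-1/2}$. Taking $\nu$ to have the same index distribution and a fair final sign shows that the capacity is at most $\log2$.

\medskip\noindent\emph{Upper bound.}
It suffices to treat $2m$ observations with $m\ge d$. Put $w=\E_Px$ and $\Sigma=\E_Pxx^\top/d$. Then $\Sigma$ has trace one and $ww^\top/d\preceq\Sigma$.

Let $h_a$ equal $2a_ia_jb$ on the comparison $(i,j,b)$ and zero on labels. Its mean is $a^\top\Sigma a/d$. Let $\delta$ be the largest deviation of these $2^d$ means from their empirical values on the first $m$ observations. Hoeffding's inequality gives $\E\delta\le C\sqrt{d/m}$. Choose a distribution on $X$ that minimises the largest deviation, and let $\Sigma'$ be its matrix. Then $|a^\top(\Sigma-\Sigma')a|/d\le2\delta$ for all $a$. Both matrices are convex combinations of the matrices $aa^\top/d$, so
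\[
\|\Sigma-\Sigma'\|_{\mathrm{Frob}}^2=\langle\Sigma-\Sigma',\Sigma\rangle-\langle\Sigma-\Sigma',\Sigma'\rangle\le4\delta.
\]
Let $\Pi$ project onto the eigenvectors of $\Sigma'$ with eigenvalue greater than $\tau=\sqrt{d/m}$. Its rank is at most $1/\tau$, and
\[
\|w-\Pi w\|^2/d\le\|(\mathrm{Id}-\Pi)\Sigma(\mathrm{Id}-\Pi)\|_{\mathrm{op}}\le\tau+2\sqrt\delta.
\]

Now consider the vector that equals $2d^{3/2}b\,e_i$ on the label $(i,b)$ and zero on comparisons, where $e_i$ is the $i$th unit vector. It has mean $w$ and second moment matrix $2d^2\,\mathrm{Id}$. Let $\hat w$ be its average over the remaining $m$ observations. Then $\E\|\Pi(\hat w-w)\|^2/d\le2d/(\tau m)=2\tau$. The estimates $\langle a,\Pi\hat w\rangle/d$ have error at most $\|\Pi\hat w-w\|/\sqrt d$, whose mean square is at most $C(d/m)^{1/4}$.

\medskip\noindent\emph{Lower bound.}
Let $P$ be uniform and $N=2d^2$. Let $Y_i$ be the sum of the observed labels with index $i$, and let $a_i$ be its sign, with ties broken by a fair coin. The vector $a$ is independent of the comparisons, the indices and the absolute values $|Y_i|$. Hence $\E[Q_N\mid a]-PS$ vanishes on comparisons and gives mass $ba_i\E|Y_1|/(2N)$ to the label $(i,b)$.

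The measure $(\delta_a-\delta_{-a})S$ also vanishes on comparisons, and it gives mass $ba_i/(2d^{3/2})$ to $(i,b)$. So Lemma~\ref{lem:obstruction} applies with $\hat f=f_a$, $P_{f_a}^\pm=\delta_{\pm a}$, $\Delta=2$ and $\alpha=d^{3/2}\E|Y_1|/N$. Since $\E Y_1^2=d$ and $\E Y_1^4\le d+3d^2\le4d^2$, (F3) gives $\E|Y_1|\ge\sqrt d/2$. Thus $\alpha\ge1/4$ and $\Cor(N)\ge\alpha/(1+\alpha)\ge1/5$.
\end{proof}

\subsection{A Learnable Class that No Loss Can Learn}

A \emph{surrogate minimiser} at sample size $N$ is a learner that, for some functions $\ell_f\colon\Omega\to\R$, always returns the first minimiser of $Q_N\ell_f$ in a fixed enumeration of $\F$. The functions $\ell_f$ are arbitrary. They may depend on $N$, they may include a regulariser, and they need not approximate anything.

\begin{theorem}\label{thm:noerm}
There is a distribution-free problem on countable spaces, in which $\F$ is a class of indicators of single points, with the following properties.
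\begin{enumerate}
\item[(a)] Every $f\in\F$ has a bounded unbiased correction: $Sg_f=f$.
\item[(b)] $\Reg(m)\le2\Est(m)\le C\sqrt{\log m/m}$ for all $m\ge2$.
\item[(c)] For every $N$, every surrogate minimiser has worst-case expected excess risk at least $1/8$, and $\Cor(N)\ge1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $n\ge2$ choose a prime $q=q_n\ge n2^n$. For a polynomial $p$ over $\mathbb F_q$ of degree less than $n$, let $G_p\subseteq\mathbb F_q^2$ be its graph. Level $n$ of the input space contains a point $o$ and two points $x_p,y_p$ for each such $p$. Define
\[
S'(o)=\Unif(\mathbb F_q^2),\qquad S'(x_p)=\tfrac12\delta_p+\tfrac12\Unif(G_p),\qquad S'(y_p)=\delta_p.
\]
Thus an output of $S'$ is either a point of the plane or the name of a polynomial. On level $n$, the channel $S$ reveals its input with probability $1/n$ and otherwise applies $S'$. The spaces $X$ and $\Omega$ are the disjoint unions of their levels. The class $\F$ consists of the indicators $f_p$ of all the points $x_p$.

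\medskip\noindent(a) Let $g_{f_p}$ be $n$ times the indicator that $x_p$ is revealed.

\medskip\noindent(b) We use two samples of size $m\ge2$. On the levels $n\le\log_2m$, use the correction from (a). The variances of all these estimates add up to at most $(\log_2m)/m$. Their largest error therefore has mean at most $\sqrt{(\log_2m)/m}$.

On a level $n>\log_2m$, distinct graphs share at most $n-1$ points, and a uniform point lies on a given graph with probability $1/q$. Hence
\[
\Bigl|\frac{2\,PS(G_p)}{1-1/n}-Pf_p\Bigr|\le\frac nq\le\frac1m.
\]
If the name $p$ occurs in the first sample, estimate $Pf_p$ from this formula, using the empirical mass of $G_p$ in the second sample. At most $m$ names occur in all. By Hoeffding's inequality, the largest of these errors has mean at most $C\sqrt{\log m/m}$.

If the name $p$ does not occur, estimate $Pf_p$ by zero. Each observation is the name $p$ with probability at least $Pf_p/4$, and $\sum_pPf_p\le1$. By a union bound, every name with $Pf_p>8\log m/m$ occurs, except with probability at most $1/m$. Adding the three contributions proves (b).

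\medskip\noindent(c) Fix $N$ and work on a level $n\ge N$. Draw $p,p'$ independently and uniformly. We build four samples of size $N$, one position at a time and independently across positions. At each position, draw $b$ uniformly from $G_p$ and $b'$ uniformly from $G_{p'}$. Then choose one row of the following table uniformly, and append its entries to the four samples.
\[
\begin{array}{cc|cc}
\text{sample 1}&\text{sample 2}&\text{sample 3}&\text{sample 4}\\\hline
p&p'&p'&p\\
b&p'&b&p'\\
b'&p&b'&p\\
b'&b&b&b'
\end{array}
\]
In each row the left pair and the right pair have the same entries. So the four empirical measures always satisfy
\begin{equation}\label{eq:pool}
Q^{(1)}+Q^{(2)}=Q^{(3)}+Q^{(4)}.
\end{equation}
Put
\[
P_1=\tfrac12(\delta_{x_p}+\delta_o),\quad
P_2=\tfrac12(\delta_{x_p}+\delta_{y_{p'}}),\quad
P_3=\tfrac12(\delta_{x_{p'}}+\delta_o),\quad
P_4=\tfrac12(\delta_{x_{p'}}+\delta_{y_p}).
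\]
Given $(p,p')$, samples 2 and 4 have laws $(P_2S')^{\otimes N}$ and $(P_4S')^{\otimes N}$. The values of a uniform polynomial of degree less than $n$ at $N$ distinct arguments are independent and uniform. So, given $p$ alone, sample 1 is within total variation $N^2/q$ of $(P_1S')^{\otimes N}$. The same holds for sample 3 and $P_3$, given $p'$ alone. Replacing $S'$ by $S$ costs a further $N/n$ in total variation. These errors, and the probability that $p=p'$, tend to zero as $n\to\infty$.

Suppose $p\ne p'$. Under $P_1$ and $P_2$, every choice except $f_p$ has excess risk $1/2$. Under $P_3$ and $P_4$, the same holds with $f_{p'}$. If $f_p$ is the first minimiser on samples 1 and 2, it is also the first minimiser for $Q^{(1)}+Q^{(2)}$. Likewise, if $f_{p'}$ is the first minimiser on samples 3 and 4, it is the first minimiser for $Q^{(3)}+Q^{(4)}$. By \eqref{eq:pool} these cannot both happen. The four excess risks therefore add up to at least $1/2$. Taking expectations and letting $n\to\infty$ gives the bound $1/8$.

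For a correction, the four estimates $Q^{(i)}g_{f_p}$ obey the linear relation \eqref{eq:pool}, while their targets are $\frac12,\frac12,0,0$. Their absolute errors add up to at least one, even after each is truncated at one. The same limit gives $\Cor(N)\ge1/4$.
\end{proof}

\begin{remark}
The class in Theorem~\ref{thm:noerm} has VC dimension one, so with clean data it is learned by ordinary empirical risk minimisation. The theorem shows that the equivalence between learnability and learnability by risk minimisation does not survive a known channel, however the loss is redesigned. The proof uses only \eqref{eq:pool}. It applies to every deterministic learner whose decision regions are convex sets of empirical measures.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The processing equality says that noise acts as a change of ruler. In balanced models a converse holds at the level of finite samples: whatever can be estimated through a channel can be estimated, almost as well, by changing the ruler back. For classification in such a model, designing a nearly minimax learner therefore reduces to designing a loss.

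Without balance, the data may indicate which quantities are worth measuring, and a loss fixed in advance cannot make full use of that indication. The cost is a square in the sample size when the capacity is bounded. Otherwise it can be learnability itself.

Several questions remain. Our corrections are built from a nearly optimal learner, and we make no claim that they can be computed efficiently. Some dependence on $\kappa$ is forced by Theorem~\ref{thm:square}, but we have not determined the best one. The comparison of excess risks in Theorem~\ref{thm:main}(b) needs an uninformative centre. For other losses we compare only the errors in estimating the risks, and these do not capture fast rates. Finally, the lower bounds in Proposition~\ref{prop:log} and Theorem~\ref{thm:square} concern $\Cor$, and we do not know whether they extend to all surrogate minimisers.

\appendix

\section{The Logarithm is Necessary}\label{app:log}

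We prove Proposition~\ref{prop:log}. Let $D=c_0k^7$, where $c_0$ is a sufficiently large absolute integer. Put
\[
\gamma=\frac1{6D^t},\qquad m=\frac1{9k\gamma^2},\qquad M=3m.
\]
Then $m$ is an integer, $kM=1/(3\gamma^2)$ and $\log_kM\le Ct$.

\subsection{The Problem}

Consider the tree whose nodes at depth $i\le t$ are the sequences $(a_1,\dots,a_i)$ with $a_j\in\{\pm1\}^{D^j}$. Give each node at depth $i-1<t$ its own block of $D^i$ coordinates. Let $X=\Omega$ be the set of sign vectors on all these coordinates, let $S$ be the identity, and let $P_0$ be uniform. For a vector $y$, write $y_v$ for its restriction to the block of the node $v$. Write $|y|_v$ for the Euclidean norm of $y_v$ divided by the square root of the block size.

A leaf $a=(a_1,\dots,a_t)$ determines a path $v_0,\dots,v_t$ from the root. Let $P_a$ be the product measure with mean $\gamma a_i$ on the block of $v_{i-1}$ for each $i\in[t]$, and mean zero elsewhere. Define
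\[
f_a(z)=\frac1t\sum_{i=1}^t\frac{\langle a_i,z_{v_{i-1}}\rangle}{D^i},\qquad
\cP=\Bigl\{P_0+\sum_a\lambda_a(P_a-P_0):\ \sum_a|\lambda_a|\le1\Bigr\},
\]
and let $\F=\{f_a\}$. Each $P_a$ biases at most $2D^t=1/(3\gamma)$ coordinates, so its density with respect to $P_0$ lies in $[0,2]$. The same is then true of every member of $\cP$. Thus $\cP$ is a $1$-balanced model.

\subsection{Corrections Fail}

Draw $N=kM$ observations from $P_0$. Let $Y$ be the sum of the $N$ observed values of a coordinate. By (F3), $\E|Y|\ge\sqrt{N/3}=\gamma N$.

Choose a leaf $a$ from the root downwards. Having reached $v_{i-1}$, draw the entries of $a_i$ independently. Each entry has mean $(\gamma N/\E|Y|)\operatorname{sign}(Y)$, where $Y$ is the sum for the corresponding coordinate in the block of $v_{i-1}$ and $\operatorname{sign}(0)=0$.

The probability of a given leaf factorises over the coordinates on its path. So, conditionally on $a$, the coordinates of each observation are independent, with means $\gamma a_i$ on the path and zero elsewhere. That is, $\E[Q_N\mid a]=P_a$. Lemma~\ref{lem:obstruction}, with $P^+_{f_a}=P_a$, $P^-_{f_a}=P_0$, $\alpha=1$ and $\Delta=\gamma$, gives
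\begin{equation}\label{eq:treelower}
\Cor(kM)\ge\gamma/4.
\end{equation}

\subsection{An Estimator Succeeds}

Fix $P\in\cP$ with coefficients $\lambda_a$, and write its mean vector as $\gamma\theta$. For a node $v$, let $\lambda_v$ and $w_v$ be the sums of $\lambda_a$ and of $|\lambda_a|$ over the leaves below $v$. If $s(u)$ denotes the last sign vector in the sequence $u$, then
\begin{equation}\label{eq:children}
\theta_v=\sum_{u\text{ a child of }v}\lambda_u\,s(u),\qquad|\theta|_v\le w_v\le1.
\end{equation}

Split the $M$ observations into three equal groups. Divide their means by $\gamma$ to obtain independent vectors $\theta+\zeta$, $\theta+\zeta'$ and $\theta+\zeta''$. Since $P\le2P_0$, an observation is sub-Gaussian with an absolute constant. As $1/(\gamma^2m)=9k$, we have $\E e^{\langle y,\zeta\rangle}\le e^{Ck\|y\|^2}$ for all $y$, and likewise for $\zeta'$ and $\zeta''$.

For a node $v$ with block size $d$, let $e_v=\langle\theta_v+\zeta_v,\theta_v+\zeta'_v\rangle/d$. Then
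\[
d\,(e_v-|\theta|_v^2)=\langle\theta_v,\zeta'_v\rangle+\langle\zeta_v,\theta_v+\zeta'_v\rangle.
\]
A union bound over a $\frac12$-net of the unit sphere gives $\|\theta_v+\zeta'_v\|^2\le Ckd$, except with probability $e^{-d}$. Apply the sub-Gaussian tail bound to the first inner product, and to the second conditionally on $\zeta'$. Since $t\le k$, this yields
\[
\Pr\bigl(\bigl|e_v-|\theta|_v^2\bigr|>t^{-2}\bigr)\le5\exp\bigl(-cd/(k^2t^4)\bigr)\le5\exp(-cd/k^6).
\]
At most $\exp(2d/D)$ nodes have block size $d$. So for large $c_0$, the event $\mathcal E$ that none of these deviations exceeds $t^{-2}$ has probability at least $1-1/t$.

\emph{Mark} a non-leaf node $v$ if $e_v>2t^{-2}$, and leave all leaves unmarked. On $\mathcal E$, marked nodes have $|\theta|_v\ge1/t$, and unmarked non-leaf nodes have $|\theta|_v\le2/t$. By \eqref{eq:children}, at most $t$ nodes are then marked at each depth, and at most $t^2$ in all.

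Let $\Pi_v$ project onto the span of the vectors $s(u)$ for the marked children $u$ of $v$. Let $\Pi$ act as $\Pi_v$ on each block. Put $\hat\theta=\Pi(\theta+\zeta'')$, and estimate $Pf_a=\gamma f_a(\theta)$ by $\gamma f_a(\hat\theta)$, clipped to $[-\gamma,\gamma]$. The error for the leaf $a$ is at most
\begin{equation}\label{eq:treeerror}
\frac\gamma t\Bigl(\sum_v|\Pi\zeta''|_v+\sum_{i=1}^t|\theta-\Pi\theta|_{v_{i-1}}\Bigr).
\end{equation}
Condition on the first two groups of observations, and suppose that $\mathcal E$ holds. The ranks of the $\Pi_v$ add up to at most $t^2$. So the first sum in \eqref{eq:treeerror} has mean at most $Ct^2\sqrt{k/D}\le1$.

For the second sum, let $o_i$ be the total of $w_u$ over the children $u\ne v_i$ of $v_{i-1}$. The corresponding subtrees are disjoint, so $\sum_io_i\le1$. By \eqref{eq:children}, the $i$th term is at most $o_i$ if $v_i$ is marked, and at most $o_i+|\lambda_{v_i}|$ otherwise. If $i<t$ and $v_i$ is unmarked, then \eqref{eq:children} at $v_i$ gives $|\lambda_{v_{i+1}}|\le2/t+o_{i+1}$. Hence
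\[
|\lambda_{v_i}|\le|\lambda_{v_{i+1}}|+o_{i+1}\le2/t+2o_{i+1}.
\]
Also $|\lambda_{v_t}|\le1$. The second sum is therefore at most $1+2+2+1=6$, for every leaf.

Outside $\mathcal E$ the error is at most $2\gamma$. Altogether $\Est(M)\le9\gamma/t$. Together with \eqref{eq:treelower}, this proves Proposition~\ref{prop:log}.\qed

\section{Precursors}\label{app:precursors}

Several ingredients of our proofs have appeared before. Running a learner on reference data and changing measure, as in \eqref{eq:fraction}, underlies the probabilistic representations of \citet{bns} and the fractional covering number of \citet{chen}. Separating convex cells in Hilbert space and iterating over scales is characteristic of work on the duality of metric entropy \citep{amst}. Our proof imposes the tests of all smaller scales before constructing the next ones, and averages each family of tests against the learner's own output distribution. These two steps make the bound independent of $\F$.

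Estimation by matching a family of linear statistics goes back at least to \citet{yatracos}. When $X$ and $\Omega$ are finite, our setting is the discrete observation scheme of \citet{jn20}. Their polyhedral estimates use the largest of finitely many linear contrasts, where our gauge $\Gamma$ uses a weighted exponential average.

That empirical risk minimisation can fail on learnable problems is known for general losses \citep{ssss} and for large label sets \citep{dss}. Those results concern the original loss or the restriction to proper learners. In Theorem~\ref{thm:noerm} a proper learner succeeds, and the failure extends to every surrogate loss and every regulariser fixed before the data are seen.

\end{document}
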